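# Estimating Community-Specific Homophily in Sparse Networks without Detecting the Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the logistic network formation model of Ma, Su and Zhang, which has bounded low-rank edge-wise fixed effects and homophily coefficients that vary across latent communities. The regressors are absolute differences in $p$ continuous traits. The fixed effects and the memberships may depend on the traits in any way, provided that the communities overlap in the trait space. Suppose that the coefficient vector takes a known number $m$ of values, separated in every coordinate. If $m=1$ or $p\ge 2+\log_2 m$, we estimate these values in polynomial time at the parametric rate, up to logarithms, for expected degrees up to $n^{1/3}$, where $n$ is the number of nodes. This covers bounded degrees, at which neither the communities nor the fixed effects can be estimated consistently. If $p<1+\log_2 m$, the rank of the fixed effects may exceed a constant, and the degree is below a constant, then no estimator is uniformly consistent. When memberships are assigned at random, one trait suffices to estimate the entries of almost every coefficient matrix.

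## 1 Introduction

People who are close in age, wealth or education are more likely to be linked, and the strength of this tendency differs across social groups. The groups are rarely recorded. People also sort on unobserved characteristics that are correlated with the observed ones. Ma, Su and Zhang (2022), henceforth MSZ, bring these features into one logistic model, with latent communities in the slopes and low-rank fixed effects in the intercepts. They recover every membership when the expected degree is at least a large multiple of $\log n$, and then estimate the slopes by treating the recovered memberships as true.

Two questions remain. Can the slopes be estimated when the regressors are distances between individual traits? And must the individuals be classified first? The first question matters because MSZ verify their restricted strong convexity condition only for regressors that contain a pair-level shock, whereas their simulations and applications use functions of individual traits. The condition in fact fails for absolute differences (Section 2.2). The second matters because most people have few links. At bounded degree a positive fraction of them have none, so consistent classification is out of reach. MSZ also report that a few misclassified nodes already distort inference, and they leave this problem open.

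We answer both questions with an estimator that never estimates a membership or a fixed effect. It uses the kink of the absolute difference at zero. Low-rank fixed effects generate a matrix of odds that is extremely close to having polylogarithmic rank, however irregularly they depend on the traits. A kink generates a triangular matrix, which is far from having low rank. With $p$ traits, the kinks divide the pairs into $2^p$ orthants, and these orthants act as repeated measurements of the latent slope. We reweight the links so that the triangular component cancels under a trial value of the slopes, and we check the cancellation through the median singular value of a small table of weighted link counts.

Let $N$ be the order of the expected number of links. Call each distinct value of the coefficient vector a *profile*, and let $m$ be the number of profiles. We obtain four results.

1. Suppose that the communities overlap in the trait space, the profiles are separated in every coordinate, and $m=1$ or $p\ge 2+\log_2m$. Then the profiles can be estimated at rate $N^{-1/2}$, up to logarithms, for expected degrees up to $n^{1/3}$ (Theorem 4.1).
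2. Suppose also that all pairs of communities have different profiles and the degree is at least $n^{-1/2+\epsilon}$. Then the full coefficient matrices can be estimated at the same rate, up to relabeling (Theorem 4.2).
3. If memberships are assigned at random, one trait is enough to estimate the entries of almost every coefficient matrix, at rate $n^{-1/2}$ up to logarithms when the degree is of constant order (Theorem 5.1).
4. If $p<1+\log_2m$, uniformly consistent estimation is impossible at small constant degree, once the fixed effects may have a large enough constant rank. With one trait, even the presence of heterogeneous homophily cannot then be tested (Theorem 6.1).

The paper relates to three strands of literature. The first concerns network formation with fixed effects. Graham (2017) and Jochmans (2018) difference out additive effects in sparse networks. For interactive effects, Chen, Fernández-Val and Weidner (2021) and Zeleneev and Zhang (2025) treat dense data. Ma, Ma and Yuan (2020), Li et al. (2023) and Tian, Sun and He (2026) study latent space models by estimating each latent position, which needs growing degrees. Zeleneev (2026) allows nonparametric heterogeneity and trait-based regressors, and identifies a common slope by matching agents with equal unobservables and different traits. We need no such agents, since our fixed effects may be functions of the traits. Even for $m=1$, we know of no earlier consistency result for this model at bounded degree.

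The second strand concerns finite mixtures. Kruskal (1977), Hall and Zhou (2003) and Allman, Matias and Rhodes (2009) identify latent classes from conditionally independent measurements, and the last paper shows that logarithmically many generically suffice. Here each pair supplies a single binary outcome, and the mixing weights are unknown functions of both agents' traits. The kinks take the place of the repeated measurements. Our impossibility proof uses the second moment method for sparse block models of Mossel, Neeman and Sly (2015) and Banks et al. (2016).

The third strand concerns the removal of nuisance components. Identification from a kink goes back to regression kink designs (Card et al., 2015), where the confounder must be smooth in the running variable. We replace smoothness by low rank. The approximation of analytic kernels by matrices of small rank is standard (Xu, 2018; Udell and Townsend, 2019). Criteria based on singular values appear in Moon and Weidner (2018), and building an estimator from pairwise tests is an idea of Le Cam (1973) and Birgé (1983).

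Section 2 gives the model, Section 3 the algorithm, and Section 4 its properties. Section 5 treats a single trait, Section 6 gives the impossibility results, and Section 7 concludes. All proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and w.p.a.1 for "with probability approaching one." The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$ is the Euclidean or operator norm. For $t\in\mathbb R^p$ and $\epsilon\in\{\pm1\}^p$, the vectors $|t|$ and $\epsilon t$ are formed coordinatewise, as are inequalities between vectors. We put $e_a(t)=\exp(a^\top t)$ and $\omega(t)=t_1\cdots t_p$. The constants $c,C>0$ do not depend on $n$ and may change between lines.

## 2 The Model and Basic Assumptions

### 2.1 The Model

Agent $i\in[n]$ has observed traits $X_i\in[0,1]^p$ and an unobserved membership $g_i\in[K]$. Let $t_{ij}=X_i-X_j$ and $W_{ij}=|t_{ij}|$. Links are formed according to
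$$
Y_{ij}=\mathbf 1\Big\{\varepsilon_{ij}\le \log\zeta_n+\Theta_{0,ij}+\sum_{l=1}^pW_{l,ij}B_{l,g_ig_j}\Big\},\qquad i<j. \tag{2.1}
$$
The $\varepsilon_{ij}$ are i.i.d. standard logistic, $\zeta_n\in(0,1]$, and $\Theta_0,B_1,\dots,B_p$ are symmetric. We observe $Y$ and $X$. Unless stated otherwise, the traits, memberships and fixed effects are nonrandom. The expected degree is of order $n\zeta_n$, and we set $N=n^2\zeta_n$.

Write $\beta_{kk'}=(B_{1,kk'},\dots,B_{p,kk'})^\top$. The distinct values $b_1^*,\dots,b_m^*$ of these vectors are the profiles. A common slope has $m=1$. One slope within communities and another between them gives $m=2$, for any $K\ge2$. In general $m\le K(K+1)/2$. The loss between two $m$-tuples is
$$
d(\mathbf a,\mathbf b)=\min_{\text{permutations }\varsigma}\ \max_{c\in[m]}\|a_{\varsigma(c)}-b_c\|.
$$

### 2.2 Basic Assumptions

The positive integers $p,m,K,r$ and $M$ are fixed.

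**Assumption 1.** $\Theta_{0,ij}=u_i^\top v_j$, where $u_i,v_j\in\mathbb R^r$ have norm at most $M$.

**Assumption 2.** Every cube in $[0,1]^p$ of side $s\ge n^{-1/(2p)}$ contains the traits of at least $ns^p/M$ members of each community.

**Assumption 3.** The tuple $\mathbf b^*=(b_1^*,\dots,b_m^*)$ belongs to the set $\mathcal B$ of $m$-tuples in $[-M,M]^p$ with $|b_{c,l}-b_{c',l}|\ge1/M$ for all $l$ and all $c\ne c'$.

Some remarks are in order. First, Assumption 1 includes the additive and block fixed effects of MSZ. It places no lower bound on singular values and no restriction on how $(u_i,v_i)$ depends on $(X_i,g_i)$.

Second, Assumption 2 is an overlap condition. It holds w.p.a.1, for large $M$, if the $(X_i,g_i)$ are i.i.d. and each community has a trait density bounded away from zero. If the traits have a larger support, one can keep only the agents in a cube where overlap holds.

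Third, the restricted strong convexity condition of MSZ (their Assumption 4) fails here. Take $p=1$, a nonsingular $B_1$, and the perturbation $\Delta_0=-W$, $\Delta_1=\iota\iota^\top$, where $\iota$ is the vector of ones. Since $|x-y|=x+y-2\min(x,y)$ and the last kernel is positive semidefinite, $W$ has nuclear norm at most $4n$. Also, $\iota$ lies in the column space of the slope matrix. Hence $(\Delta_0,\Delta_1)$ lies in their cone with constant 4. Yet $\Delta_0+\Delta_1\odot W=0$ and $\|\Delta_1\|_F=n$, which violates the condition whenever $n\zeta_n/\log n\to\infty$.

## 3 The Estimation Algorithm

Consider first $p=m=1$, with true slope $b$ and trial slope $a$. In a sparse network, the mean of $Y_{ij}e^{-aW_{ij}}$ is close to $\zeta_ne^{\Theta_{0,ij}}e^{(b-a)|t_{ij}|}$, and
$$
e^{(b-a)|t|}=e^{-(b-a)t}+\mathbf 1\{t>0\}\,2\sinh((b-a)t).
$$
The first term contributes a matrix of approximately low rank. The second contributes a triangular matrix, which vanishes only at $a=b$. For general $p$, the corresponding triangular term for a function $F$ is governed by
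$$
\mathcal OF(t)=\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\,F(\epsilon t).
$$

The procedure has four steps.

1. Sort the agents into interlaced cells of the trait space.
2. For each pair of candidate tuples, construct a weight function that cancels the triangular term under the first candidate and leaves it positive under the second.
3. Choose the candidate whose weighted tables of link counts are closest to being rank deficient.
4. Use paths of length two to assign the profiles to pairs of communities.

It takes as inputs $m$ and upper bounds on $K$, $r$ and $M$. It does not need $\zeta_n$.

### 3.1 Binning

Set
$$
J=\lceil\log n\rceil,\quad R=K(J+1)^{r+p},\quad L=2^{p+3}R,\quad h=\frac1{3L},\quad Q=L^p .
$$
For $\alpha\in[L]^p$ and $s\in\{0,1,2\}$, let $I^s_\alpha$ be the set of agents with
$$
(3\alpha_l-3+s)h<X_{il}\le(3\alpha_l-2+s)h\qquad\text{for all } l.
$$
Let $I^s=\bigcup_\alpha I_\alpha^s$, and write $\alpha(i)$ for the index of the cell of agent $i$. If $i\in I^{s+1}$ and $j\in I^s$, then no coordinate of $t_{ij}$ is zero, and
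$$
t_{ij,l}>0\iff\alpha_l(i)\ge\alpha_l(j). \tag{3.1}
$$
For a function $q$, define a $Q\times Q$ table and its median singular value by
$$
\widehat H(q)_{\alpha\alpha'}=\sum_{i\in I^1_\alpha}\sum_{j\in I^0_{\alpha'}}Y_{ij}\,q(W_{ij}),\qquad S(q)=\sigma_{Q/2}\big(\widehat H(q)\big).
$$

### 3.2 The Weight Functions

Let $\langle f,g\rangle_t=\sum_\epsilon f(\epsilon t)g(\epsilon t)$. This quantity is even in each coordinate of $t$, and
$$
\mathcal O(\omega fg)(t)=\omega(t)\langle f,g\rangle_t. \tag{3.2}
$$

Take $\mathbf a,\mathbf b\in\mathcal B$. Each point of one tuple lies at sup-norm distance less than $1/(2M)$ from at most one point of the other. We can therefore reorder $\mathbf b$ so that
$$
\|a_c-b_{c'}\|_\infty\ge1/(2M)\quad\text{for }c\neq c'. \tag{3.3}
$$
Write $b_c=a_c+\rho_c\eta_c$ with $\rho_c\ge0$ and $\|\eta_c\|=1$, choosing $\eta_c$ arbitrarily if $\rho_c=0$. For $c\in[m]$, put
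$$
f_c=e_{a_c},\qquad f_{m+c}(t)=\eta_c^\top t\int_0^1e_{a_c+s\rho_c\eta_c}(t)\,ds ,
$$
so that $e_{b_c}=f_c+\rho_cf_{m+c}$.

Let $f=(f_1,\dots,f_{2m})^\top$. Let $G(t)$ be its Gram matrix under $\langle\cdot,\cdot\rangle_t$, and let $\Gamma(t)=\det G(t)\ge0$. Let $\delta$ be the vector of $m$ zeros followed by $m$ ones. Define
$$
q_{\mathbf a,\mathbf b}(t)=\omega(t)\,f(t)^\top\operatorname{adj}(G(t))\,\delta ,
$$
where $\operatorname{adj}$ is the adjugate. By (3.2), for every $c\in[m]$,
$$
\mathcal O(q_{\mathbf a,\mathbf b}\,e_{a_c})=0,\qquad \mathcal O(q_{\mathbf a,\mathbf b}\,e_{b_c})=\rho_c\,\omega\,\Gamma . \tag{3.4}
$$

### 3.3 Estimation of the Profiles

Let $\mathcal B_n$ consist of the tuples in $\mathcal B$ whose coordinates are multiples of $1/(Mn)$. The estimator is
$$
\widehat{\mathbf b}\in\arg\min_{\mathbf a\in\mathcal B_n}\ \max_{\mathbf b\in\mathcal B_n}S(q_{\mathbf a,\mathbf b}). \tag{3.5}
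$$
The grid has $O(n^{mp})$ points and each table has polylogarithmic size, so (3.5) takes polynomial time.

### 3.4 Assigning the Profiles to Pairs of Communities

Suppose that $K\ge2$ and $m=K(K+1)/2$, so that each profile belongs to exactly one pair $\{k,k'\}$. For $\mathbf a\in\mathcal B$, let $G_{\mathbf a}$ be the Gram matrix of $e_{a_1},\dots,e_{a_m}$, and let $\Gamma_{\mathbf a}=\det G_{\mathbf a}$. Define
$$
q_{\mathbf a,c}=\omega\sum_{c'}\operatorname{adj}(G_{\mathbf a})_{c'c}\,e_{a_{c'}} .
$$
By (3.2),
$$
\mathcal O(q_{\mathbf a,c}\,e_{a_{c'}})=\mathbf 1\{c=c'\}\,\omega\,\Gamma_{\mathbf a}. \tag{3.6}
$$
For $c\ne c'$, form the table
$$
\widehat P^{cc'}_{\alpha\alpha'}=\sum_{j\in I^2_\alpha}\sum_{i\in I^1}\sum_{j'\in I^0_{\alpha'}}Y_{ji}\,q_{\widehat{\mathbf b},c}(W_{ji})\;Y_{ij'}\,q_{\widehat{\mathbf b},c'}(W_{ij'}).
$$
Let $\bar Y$ be the observed link density. Declare $c$ and $c'$ adjacent if $\sigma_{Q/2}(\widehat P^{cc'})\ge n^3\bar Y^2e^{-\sqrt{\log n}}$.

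Adjacency is meant to indicate that the two pairs share a community. In that relation, the profile of $\{k,k\}$ has $K-1$ neighbors, and the profile of $\{k,k'\}$ with $k\neq k'$ has $2K-2$. The latter is the unique common neighbor of the profiles of $\{k,k\}$ and $\{k',k'\}$. We use these rules to arrange $\widehat{\mathbf b}$ into matrices $\widehat B_1,\dots,\widehat B_p$, and we arrange it arbitrarily if the rules do not apply.

## 4 Statistical Properties of the Estimators

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and that $m=1$ or $p\ge2+\log_2m$. There are constants $C$ and $n_0$, depending only on $(p,m,K,r,M)$, such that for all $n\ge n_0$, with probability at least $1-1/n$,*
$$
d(\widehat{\mathbf b},\mathbf b^*)\le(\log n)^C\big(N^{-1/2}+\zeta_n\big).
$$

We make three remarks. First, $\zeta_n\le N^{-1/2}$ when $n\zeta_n\le n^{1/3}$. In this range the rate is optimal up to the logarithmic factor. Indeed, shifting the slopes by $N^{-1/2}$ changes the law of the network by a bounded Kullback–Leibler divergence, even when everything else is known.

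Second, the bound contains no incidental parameter term of order $1/(n\zeta_n)$ and no misclassification term. At constant degree it equals $(\log n)^Cn^{-1/2}$ up to a constant. It remains informative when the degree tends to zero.

Third, if memberships are observed, or are exactly recovered by some other method, one trait suffices for any $K$. To estimate $\beta_{kk'}$, apply the estimator with $m=1$, taking the rows from community $k$ and the columns from community $k'$. The proof is unchanged. The resulting estimator allows general low-rank fixed effects, whereas the inference results of MSZ require additive or block effects.

**Theorem 4.2.** *Suppose that the conditions of Theorem 4.1 hold, that $K\ge2$ and $m=K(K+1)/2$, and that $n^{-3/2+\epsilon}\le\zeta_n\le n^{-\epsilon}$ for some $\epsilon>0$. Then, w.p.a.1 and up to a relabeling of the communities,*
$$
\max_{l,k,k'}|\widehat B_{l,kk'}-B_{l,kk'}|\le(\log n)^C\big(N^{-1/2}+\zeta_n\big).
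$$

For two communities with three distinct profiles, four traits therefore suffice to estimate every entry of every coefficient matrix.

## 5 A Single Trait with Random Memberships

The simulations of MSZ use one trait and draw the memberships independently of it. We show that this independence can replace the additional traits. The remaining fixed effects may still depend on the trait in any way.

**Assumption 4.** Let $p=1$.

1. The $g_i$ are i.i.d. with fixed probabilities $\pi_k>0$, and the $(X_i,u_i,v_i)$ are nonrandom.
2. $\Theta_{0,ij}=u_i^\top v_j+B_{0,g_ig_j}$, where $u_i,v_j$ are as in Assumption 1 and $B_0$ is a fixed symmetric matrix.
3. Every interval in $[0,1]$ of length $s\ge n^{-1/2}$ contains at least $ns/M$ of the $X_i$.
4. The matrix $B_1$ is fixed and has $m\ge3$ distinct entries $b_c^*\in[-M,M]$. The differences $b^*_c-b^*_1$, $c\geq 2$, are linearly independent over the rationals.

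For $K\ge2$, part 4 holds for almost every symmetric matrix with entries in $[-M,M]$.

Let $\Xi$ be the set of $\theta=(w,\mathbf b)$, where $w$ is a probability vector and $\mathbf b\in[-M,M]^m$. Let $\mu_\theta(t)=\sum_cw_ce^{b_ct}$. The true parameter $\theta^*$ has weights
$$
w_c^*=\frac1{w_0}\sum_{k,k':\,B_{1,kk'}=b_c^*}\pi_k\pi_{k'}e^{B_{0,kk'}},
$$
where $w_0$ is a normalizing constant. Define
$$
\Delta_{\theta,\theta'}(t)=\mu_\theta(-t)\mu_{\theta'}(t)-\mu_\theta(t)\mu_{\theta'}(-t),\qquad |\Delta|_*=\max_{0\le j<2m^2}|\Delta^{(j)}(0)|,
$$
and
$$
q_{\theta,\theta'}(t)=t\,\mu_\theta(-t)\,\Delta_{\theta,\theta'}(t)\big/|\Delta_{\theta,\theta'}|_* ,
$$
with $q_{\theta,\theta'}=0$ if the denominator is zero. Let $\Xi_n$ be the points of $\Xi$ whose coordinates are multiples of $1/n$. Let $\widetilde\theta=(\widetilde w,\widetilde{\mathbf b})$ minimize $\max_{\theta'\in\Xi_n}S(q_{\theta,\theta'})$ over $\theta\in\Xi_n$.

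**Theorem 5.1.** *Suppose that Assumption 4 holds. Then, w.p.a.1,*
$$
d(\widetilde{\mathbf b},\mathbf b^*)\le(\log n)^C\big(N^{-1/2}+n^{-1/2}+\zeta_n\big).
$$

The criterion uses only the ratio $\mu_\theta(t)/\mu_\theta(-t)$, that is, the odd cumulants of the slope distribution. Part 4 of Assumption 4 ensures that these determine the distribution. Unlike Theorem 4.1, this result is pointwise in $B_1$. It recovers the distinct entries of $B_1$ but not their arrangement.

## 6 The Number of Traits Needed

With too few traits, latent homophily can imitate a change in the profiles.

**Theorem 6.1.** *In each case below there are constants $r$, $M$ and $D_0>0$ such that the statement holds for all large $n$ whenever $n\zeta_n\le D_0$. Suprema are over the models that satisfy Assumptions 1–3 with $K=m$.*

1. *If $p<1+\log_2m$, or if $p=m=2$, then every estimator satisfies $\sup\mathbb P\{d(\widehat{\mathbf b},\mathbf b^*)\ge1/2\}\ge1/3$.*
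2. *If $p=1$, then every test of $m=1$ against $m=2$ has a worst-case type I or type II error of at least $1/3$.*

Theorems 4.1 and 6.1 show that the number of traits needed for uniformly consistent estimation at all constant degrees is either $\lceil\log_2m\rceil+1$ or $\lceil\log_2m\rceil+2$. It is exactly one for $m=1$ and exactly three for $m=2$.

Part 2 rests on the identity $e^{|t|}+e^{-|t|}=e^{t}+e^{-t}$. The left side mixes two homophily coefficients. The right side mixes two fixed effects of low rank.

## 7 Conclusion

Community-specific homophily coefficients can be estimated at nearly the parametric rate in networks that are too sparse for consistent classification, under low-rank fixed effects that depend freely on the traits. With overlapping communities and separated profiles, the number of continuous traits needed is the binary logarithm of the number of profiles, rounded up, plus one or two.

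Several questions remain. We have not closed the gap of one trait for $m\ge3$, and the impossibility result concerns small constant degrees only. The logarithmic exponent is large and the grid search is costly, so the estimator establishes what is attainable and would need refinement for practical use. We have not derived a limit distribution.

## Appendix

## A Proofs of the Main Results

Call a family of entire functions on $\mathbb C^p$ *tame* if its members are real on $\mathbb R^p$ and uniformly bounded on every bounded set. The functions $q_{\mathbf a,\mathbf b}$, $q_{\mathbf a,c}$, $\Gamma$ and $\Gamma_{\mathbf a}$ form tame families, because they are polynomials in $t$, exponentials and averages of exponentials with bounded frequencies.

For a matrix $F$ indexed by $I^1\times I^0$, let $\overline F$ be the $Q\times Q$ table of its cell sums divided by $n^2$. Then $\operatorname{rank}\overline F\le\operatorname{rank}F$ and $\|\overline F\|\le\max_{ij}|F_{ij}|$. Cells are ordered lexicographically. Both $Q$ and $1/h$ are bounded by powers of $\log n$.

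### A.1 Proof of Theorem 4.1

We may assume $N\ge1$, since the loss is bounded. The condition on $(p,m)$ gives $2m\le2^{p-1}+1$.

**Step 1: $\Gamma$ is uniformly nondegenerate.** The parameters $(\mathbf a,\rho,\eta)$ with $\mathbf a,\mathbf b\in\mathcal B$ and (3.3) form a compact set. Fix one of them. If $\rho_c>0$, the functions $f_c,f_{m+c}$ span the same space as $e_{a_c},e_{b_c}$. If $\rho_c=0$, they equal $e_{a_c}$ and $(\eta_c^\top t)e_{a_c}$.

By (3.3), the points involved are distinct. By the definition of $\mathcal B$, each value of each coordinate is used at most once by $\mathbf a$ and at most once by $\mathbf b$. Lemma B.1 therefore shows that $\Gamma$ is not identically zero.

The Taylor coefficients of $\Gamma$ at zero are continuous in the parameters. By compactness, there are $J_0\ge2$ and $c_0>0$ such that every such $\Gamma$ has a coefficient of degree at most $J_0$ and modulus at least $c_0$. Thus Lemma B.4 applies uniformly.

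**Step 2: expansion of the tables.** Round all coordinates of $\mathbf b^*$ down to multiples of $1/(Mn)$. This gives $\mathbf b^\circ\in\mathcal B_n$, because $1/M$ is a multiple of the mesh. Let $\beta^\circ_{kk'}$ be the rounded profiles. Then
$$
\mathbb EY_{ij}=\zeta_n\,e^{\Theta_{0,ij}}\,e_{\beta^\circ_{g_ig_j}}(W_{ij})\,\{1+O(\zeta_n+1/n)\}.
$$

Each entry of $\widehat H(q_{\mathbf a,\mathbf b})$ is a sum of independent bounded variables with total variance $O(N)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all entries for all $\mathbf a,\mathbf b\in\mathcal B_n$ are within $C\sqrt N\log n$ of their means.

Apply Lemma B.2 with $F_{kk'}=q\,e_{\beta^\circ_{kk'}}$, and note that $1/n\le N^{-1/2}$. On the event above, for every $q=q_{\mathbf a,\mathbf b}$,
$$
N^{-1}\widehat H(q)=\overline T(q)+\overline\Omega(q)+\mathcal E(q), \tag{A.1}
$$
where $\operatorname{rank}\overline\Omega(q)\le Q/8$,
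$$
\|\mathcal E(q)\|\le\nu_n:=CQ\log n\,(N^{-1/2}+\zeta_n),
$$
and
$$
T(q)_{ij}=\mathbf 1\{\alpha(i)\ge\alpha(j)\}\,e^{\Theta_{0,ij}}\,\mathcal O\big(q\,e_{\beta^\circ_{g_ig_j}}\big)(t_{ij}).
$$

**Step 3: the criterion at the truth.** If $\mathbf a=\mathbf b^\circ$, then (3.4) gives $T(q_{\mathbf a,\mathbf b})=0$ for every $\mathbf b$. By (A.1), $S(q_{\mathbf b^\circ,\mathbf b})\le N\nu_n$. The definition of $\widehat{\mathbf b}$ then implies
$$
S(q_{\widehat{\mathbf b},\mathbf b^\circ})\le N\nu_n. \tag{A.2}
$$

**Step 4: the criterion away from the truth.** Let $q=q_{\widehat{\mathbf b},\mathbf b^\circ}$, and let $\rho=\max_c\rho_c$ for this pair. Then $d(\widehat{\mathbf b},\mathbf b^\circ)\le\rho$, and we may assume $\rho>0$. By (3.4),
$$
T(q)_{ij}=\mathbf 1\{\alpha(i)\ge\alpha(j)\}\,e^{\Theta_{0,ij}}\,\rho_{c(i,j)}\,\omega(t_{ij})\,\Gamma(t_{ij}),
$$
where $c(i,j)$ indexes the profile of the pair. These entries are nonnegative by (3.1), and they are at most $C\rho$. Hence $\overline T(q)$ is lower triangular with norm at most $C\rho$.

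Choose communities $k,k'$ whose profile attains $\rho$. Fix $\alpha$, and take the cubes in cells 1 and 0 supplied by Lemma B.4. By Assumption 2, for large $n$ they contain at least $cnh^{pJ_0}$ members of $k$ and of $k'$, respectively. Keeping only these pairs gives
$$
\overline T(q)_{\alpha\alpha}\ge c\rho\,h^{J_1},\qquad J_1=p+J_0+2pJ_0 .
$$
Lemma B.3 and (A.1) now yield
$$
N^{-1}S(q)\ge c\rho\,h^{4J_1}-\nu_n .
$$
Together with (A.2), this gives $\rho\le Ch^{-4J_1}\nu_n$. Since $d(\mathbf b^\circ,\mathbf b^*)=O(1/n)$, the result follows. ∎

### A.2 Proof of Theorem 4.2

Relabel $\widehat{\mathbf b}$ to match $\mathbf b^*$. By Theorem 4.1, their distance is at most $n^{-c}$ w.p.a.1. We show that the declared adjacency relation is correct.

The functions $q_{\mathbf a,c}$ are Lipschitz in $\mathbf a$, uniformly on $[0,1]^p$. The number of paths of length two is $O_p(n^3\zeta_n^2)$. Replacing $\widehat{\mathbf b}$ by $\mathbf b^*$ therefore changes $\widehat P^{cc'}/(n^3\zeta_n^2)$ by $O_p(n^{-c})$ in norm.

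After this replacement, two summands of an entry are independent unless they share a pair of agents. Each entry thus has variance $O(n^3\zeta_n^2+n^4\zeta_n^3)$. By Chebyshev's inequality and the range of $\zeta_n$, the normalized table is within $O_p(n^{-c})$ of the table of cell sums of $n^{-3}FF'$. Here $F$ is indexed by $I^2\times I^1$ and $F'$ by $I^1\times I^0$, with
$$
F_{ji}=e^{\Theta_{0,ji}}\big(q_{\mathbf b^*,c}\,e_{\beta_{g_jg_i}}\big)(W_{ji}),\qquad
F'_{ij'}=e^{\Theta_{0,ij'}}\big(q_{\mathbf b^*,c'}\,e_{\beta_{g_ig_{j'}}}\big)(W_{ij'}).
$$

Lemma B.2 gives $F=T+\Omega+E$ and $F'=T'+\Omega'+E'$. Hence
$$
FF'=TT'+(\Omega F'+T\Omega')+(EF'+TE').
$$
The second term has rank at most $Q/4$. The third contributes $O(n^{-2})$ to the normalized table. By (3.6), $T$ and $T'$ are nonnegative. They are supported on pairs with profiles $c$ and $c'$, respectively.

If the two pairs of communities are disjoint, then $TT'=0$. The median singular value of the normalized table is then $O_p(n^{-c})$.

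Suppose instead that they share a community $k$. The table of $n^{-3}TT'$ is lower triangular and has bounded norm. Lemma B.1 and compactness show that Lemma B.4 applies to $\Gamma_{\mathbf b^*}$. Take $i$ from community $k$ in the middle cube, and take $j$ and $j'$ from the two partner communities in the outer cubes. By Assumption 2, every diagonal entry is at least $ch^C$. Lemma B.3 then shows that the median singular value is at least $(\log n)^{-C}$ w.p.a.1.

Finally, $\bar Y/\zeta_n$ is bounded above and away from zero w.p.a.1. The threshold in Section 3.4 therefore separates the two cases. The arrangement is correct up to relabeling, and Theorem 4.1 gives the bound. ∎

### A.3 Proof of Theorem 5.1

Each $\Delta=\Delta_{\theta,\theta'}$ is a combination of $2m^2$ exponentials with bounded frequencies. It therefore solves a monic linear differential equation of order $2m^2$ with bounded constant coefficients. It follows that the functions $\Delta/|\Delta|_*$ and $q_{\theta,\theta'}$ form tame families, and that Lemma B.4 applies to $\Delta/|\Delta|_*$.

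Changing one membership changes each entry of $N^{-1}\mathbb E[\widehat H(q)\mid g]$ by $O(1/n)$. By the bounded differences inequality, these entries are within $C\sqrt{\log n/n}$ of their means w.p.a.1, uniformly over the grid.

Let $\theta^\circ\in\Xi_n$ be within $O(1/n)$ of $\theta^*$. Averaging over the memberships gives
$$
\mathbb EY_{ij}=\zeta_nw_0\,e^{u_i^\top v_j}\mu_{\theta^\circ}(W_{ij})\{1+O(\zeta_n+1/n)\}.
$$
Hence (A.1) holds w.p.a.1 with
$$
\nu_n=CQ\log n\,(N^{-1/2}+n^{-1/2}+\zeta_n),\qquad
T(q)_{ij}=\mathbf 1\{\alpha(i)\ge\alpha(j)\}\,w_0e^{u_i^\top v_j}\,\mathcal O(q\mu_{\theta^\circ})(t_{ij}).
$$

Since $t\Delta_{\theta,\theta'}(t)$ is even,
$$
\mathcal O(q_{\theta,\theta'}\,\mu_{\theta^\circ})(t)=t\,\Delta_{\theta,\theta'}(t)\,\Delta_{\theta,\theta^\circ}(t)\big/|\Delta_{\theta,\theta'}|_* .
$$
This vanishes when $\theta=\theta^\circ$. When $\theta'=\theta^\circ$, it equals $\rho\,t\,\Gamma(t)$, where $\rho=|\Delta_{\theta,\theta^\circ}|_*$ and $\Gamma=(\Delta_{\theta,\theta^\circ}/\rho)^2$.

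Steps 3 and 4 of Section A.1 now apply, with part 3 of Assumption 4 in place of Assumption 2. They give $|\Delta_{\widetilde\theta,\theta^\circ}|_*\le Ch^{-C}\nu_n$. Replacing $\theta^\circ$ by $\theta^*$ costs $O(1/n)$, and Lemma B.5 completes the proof. ∎

### A.4 Proof of Theorem 6.1

Let $\mathcal C$ be the class of finite sums $\sum_vw_ve^{v^\top t}$ with $w_v=w_{-v}\ge0$ and $w_0>0$. By Lemma B.6, it suffices to exhibit identities
$$
\sum_cs_c(t)\,e_{b_c}(|t|)=\sum_cs'_c(t)\,e_{b'_c}(|t|),\qquad s_c,s'_c\in\mathcal C, \tag{A.3}
$$
with suitable profiles on the two sides.

*The case $p<1+\log_2m$.* Here $2m-1-2^p\ge1$. Let $z=\exp(\sum_l|t_l|)$. One of the numbers $e^{\epsilon^\top t}$ equals $z$, so
$$
(z-1)^{2m-1-2^p}\prod_{\epsilon}\big(z-e^{\epsilon^\top t}\big)=0 .
$$
Expand the left side as a polynomial of degree $2m-1$ in $z$. Its coefficients alternate in sign, and their moduli are the elementary symmetric functions of the roots.

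Each such function belongs to $\mathcal C$. It is symmetric under $t\mapsto-t$. Its constant term is positive, because a subset of roots of any given size with product one can be built from unit roots and reciprocal pairs.

Moving the odd powers to one side gives (A.3). One side has the $m$ profiles $j(1,\dots,1)$ with $j$ even, and the other has those with $j$ odd, where $0\le j\le2m-1$.

*The other cases.* Let $z_l=e^{|t_l|}$, so that $1+z_l^2=2z_l\cosh t_l$. For $p=1$, this identity has profiles $\{0,2\}$ on one side and $\{1\}$ on the other. For $p=2$, subtracting the identities for $l=1,2$ gives
$$
2z_1\cosh t_1+z_2^2=2z_2\cosh t_2+z_1^2,
$$
with profiles $\{(1,0),(0,2)\}$ and $\{(0,1),(2,0)\}$. In both cases, multiplying by $\prod_l(1+2\cosh t_l)$ puts the coefficients in $\mathcal C$.

In every case, the profiles on each side satisfy Assumption 3 for large $M$. In part 1, the two tuples are at distance at least one. Draw the traits independently and uniformly, and draw the latent variables as in Lemma B.6. Assumption 2 then holds w.p.a.1 for large $M$, by Chernoff's bound over dyadic cubes.

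Choose $D_0$ so that the total variation distance in Lemma B.6 is at most $1/4$. Every test between the two mixtures then has errors summing to at least $3/4$. This proves part 2. An estimator with loss below $1/2$ identifies the correct side, which proves part 1. ∎

## B Some Technical Lemmas

A *configuration* in $\mathbb R^p$ is a finite set of distinct points, some of which carry a nonzero direction. A point $a$ contributes the function $e_a$. If it carries the direction $\eta$, it also contributes $(\eta^\top t)e_a$. The *size* of the configuration is the number of functions. The configuration is *thin* if, for every coordinate and every value, at most two functions come from points with that value in that coordinate.

**Lemma B.1.** *For a thin configuration of size at most $2^{p-1}+1$, the vectors $(f(\epsilon t))_{\epsilon}\in\mathbb R^{2^p}$ associated with its functions $f$ are linearly independent for almost every $t$.*

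**Proof.** By analyticity, it suffices to find one such $t$. For $p=1$ there are at most two functions, and any $t\ne0$ works.

Let $p\ge2$ and $s=2^{p-2}+1$, so the size is at most $2s-1$. Write $t=(t',\tau)$, $a=(a',z)$ and $\eta=(\eta',\eta_p)$. Split each vector into two blocks according to the sign of $\epsilon_p$, and let $\mathbf e_{a'}=(e_{a'}(\epsilon' t'))_{\epsilon'}$.

Call two functions a *vertical pair* if they come from two points with the same $a'$, or from one point with $\eta'=0$. By thinness, no other function has the same $a'$. For $\tau\ne0$, a vertical pair spans the same space as $(\mathbf e_{a'},0)$ and $(0,\mathbf e_{a'})$. Replace it by these two vectors.

Suppose there are $j$ vertical pairs. At most $2(s-j)-1$ functions remain, and at most two of them share a value of $z$. We can therefore choose $z_0$, different from all these values, with at most $s-j$ remaining functions on each side of it. Indeed, if more than $s-j$ remain, we may cut the sorted list after position $s-j-1$ or after position $s-j$, and at least one of these cuts does not split a tie.

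Multiply the first block by $e^{-z_0\tau}$ and the second by $e^{z_0\tau}$. The vector of a remaining function $e_a$ becomes
$$
\big(e^{(z-z_0)\tau}\mathbf e_{a'},\ e^{-(z-z_0)\tau}\mathbf e_{a'}\big).
$$
After rescaling, it converges as $\tau\to\infty$ to $(\mathbf e_{a'},0)$ if $z>z_0$, and to $(0,\mathbf e_{a'})$ if $z<z_0$.

If the point carries a direction, then $\eta'\ne0$. From its second vector subtract $\pm\eta_p\tau$ times its first, using the sign of $z-z_0$. After the same rescaling, the result converges to the vector of $(\eta'^\top t')e_{a'}$ in the same block.

In the limit, each block contains the vectors of a thin configuration in $\mathbb R^{p-1}$ of size at most $s$. By induction, both sets are independent for almost every $t'$. The original vectors are then independent for large $\tau$. ∎

**Lemma B.2.** *Let $u_i,v_j$ be as in Assumption 1, let the functions $F_{kk'}$ belong to a tame family, and let $s\in\{0,1\}$. The matrix with entries $e^{u_i^\top v_j}F_{g_ig_j}(W_{ij})$, for $i\in I^{s+1}$ and $j\in I^s$, equals $T+\Omega+E$, where*
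$$
T_{ij}=\mathbf 1\{\alpha(i)\ge\alpha(j)\}\,e^{u_i^\top v_j}\,\mathcal OF_{g_ig_j}(t_{ij}),\qquad \operatorname{rank}\Omega\le Q/8,\qquad \max_{ij}|E_{ij}|\le Cn^{-2}.
$$

**Proof.** For $U\subset[p]$, let $\epsilon^U$ equal $+1$ on $U$ and $-1$ elsewhere. Put
$$
F^U(t)=\sum_{V\subset U}(-1)^{|U\setminus V|}F(\epsilon^Vt).
$$
If no coordinate of $t$ is zero, Möbius inversion gives
$$
F(|t|)=\sum_{U\subset[p]}\mathbf 1\{t_l>0\text{ for all }l\in U\}\,F^U(t).
$$
Since $F^{[p]}=\mathcal OF$, the term $U=[p]$ gives $T$ by (3.1).

Fix $U\ne[p]$. The function
$$
z\mapsto e^{zu_i^\top v_j}\,F^U_{g_ig_j}(zX_i-X_j)
$$
is entire and bounded by $C$ on $|z|\le e^2$. By Cauchy's estimate, its Taylor polynomial of degree $J$ approximates its value at $z=1$ within $Ce^{-2J}\le Cn^{-2}$. For fixed $j$ and $g_i$, this approximation is a polynomial of degree at most $J$ in $(u_i,X_i)$. The approximating matrix therefore has rank at most $K(J+1)^{r+p}=R$.

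By (3.1), the indicator depends on $i$ only through $(\alpha_l(i))_{l\in U}$, which takes at most $L^{p-1}$ values. Multiplying entrywise by the indicator thus gives rank at most $RL^{p-1}$. Summing over $U$ gives rank at most $2^pRL^{p-1}=Q/8$. ∎

**Lemma B.3.** *Let $T$ be a triangular $Q\times Q$ matrix with diagonal entries at least $\delta>0$ and $\|T\|\le\Lambda$. If $\operatorname{rank}\Omega\le Q/4$, then $\sigma_{Q/2}(T+\Omega)\ge\delta^4/\Lambda^3$.*

**Proof.** The determinant gives
$$
\delta^Q\le\prod_j\sigma_j(T)\le\Lambda^{3Q/4}\,\sigma_{3Q/4}(T)^{Q/4}.
$$
By Weyl's inequality, $\sigma_{Q/2}(T+\Omega)\ge\sigma_{3Q/4}(T)$. ∎

**Lemma B.4.** *Let $\Gamma$ range over a tame family in which every member has a Taylor coefficient at zero of degree at most $J_0$ and modulus at least $c_0>0$, where $J_0\ge2$. For small $h$ and every $\alpha$, there are three cubes of side $ch^{J_0}$, one in each of the cells $s=0,1,2$ with index $\alpha$, with the following property. For any points $x^0,x^1,x^2$ in the respective cubes and $s=0,1$,*
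$$
|\Gamma(x^{s+1}-x^s)|\ge ch^{J_0},\qquad \omega(x^{s+1}-x^s)\ge ch^p .
$$

**Proof.** Let $P$ be the Taylor polynomial of $\Gamma$ of degree $J_0$. The polynomial $y\mapsto P(hy)$ has a coefficient of modulus at least $c_0h^{J_0}$. Norms on polynomials of bounded degree are equivalent, so $|P(t^*)|\ge ch^{J_0}$ for some $t^*\in h[3/4,5/4]^p$.

The Taylor remainder is $O(h^{J_0+1})$, and $\Gamma$ is uniformly Lipschitz near zero. Hence $|\Gamma|\ge ch^{J_0}$ within distance $c'h^{J_0}$ of $t^*$. Let $x$ be the center of the middle cell. Center the three cubes at $x-t^*$, $x$ and $x+t^*$. Each of these points lies within $h/4$ of the center of its cell in every coordinate, so the cubes lie inside the cells. ∎

**Lemma B.5.** *Under Assumption 4, there is $c>0$ such that $|\Delta_{\theta,\theta^*}|_*\ge c\,d(\mathbf b,\mathbf b^*)$ for all $\theta=(w,\mathbf b)\in\Xi$.*

**Proof.** By compactness, it suffices to show two things. The derivative of $\theta\mapsto\Delta_{\theta,\theta^*}$ at $\theta^*$ is injective, and $\Delta_{\theta,\theta^*}\equiv0$ only at permutations of $\theta^*$. Both $\Delta$ and its derivative in $\theta$ solve linear differential equations of order at most $2m^2$, so $|\cdot|_*$ vanishes on them only if they vanish identically. Rational independence implies that the differences $b_c^*-b_{c'}^*$, $c\ne c'$, are distinct and nonzero.

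*The derivative.* Consider a perturbation $\dot w_c=w_c^*\gamma_c$ and $\dot b_c$. For $c\neq c'$, the coefficient of $e^{(b_c^*-b_{c'}^*)t}$ in the derivative is
$$
w_c^*w_{c'}^*\{\gamma_{c'}-\gamma_c-(\dot b_c+\dot b_{c'})t\}.
$$
If all these coefficients vanish, then $\gamma$ is constant, and hence zero because the weights sum to one. Also $\dot b=0$, because $m\ge3$.

*Uniqueness.* Suppose that $\Delta_{\theta,\theta^*}\equiv0$. Let $A$ be the set of atoms of $\theta$ with positive weight, and let $A^*=\{b_c^*\}$.Comparing frequencies gives $A^*-A=A-A^*$. Use a basis of the rational span of $A\cup A^*$ to regard these numbers as points of a Euclidean space. The points of $A^*$ are then affinely independent. Maximizing a linear functional $\phi$ over the two difference sets gives
$$
\Phi(\phi):=\max_{A^*}\phi+\min_{A^*}\phi=\max_A\phi+\min_A\phi .
$$

The gradients of $\Phi$ on its regions of linearity are exactly the sums $b_c^*+b_{c'}^*$ with $c\ne c'$. Since $m\ge3$, their affine span has dimension $m-1$. Each is also a sum of two points of $A$. Thus $A$ consists of $m$ affinely independent points, and its affine span is parallel to that of $A^*$.

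Choose $\phi$ with $\phi(b_1^*)>\phi(b_2^*)=\dots=\phi(b_m^*)$. Near $\phi$, the function $\Phi$ is concave, with gradients $b_1^*+b_c^*$ for $c\ge2$. The functional $\phi$ is not constant on $A$, and it has a unique maximizer there, which we call $b_1$. Otherwise, a perturbation that is constant on the minimizers but not on the maximizers would give $\Phi$ a convex kink.

Comparing the gradients near $\phi$ shows that, after relabeling, $b_c=b_c^*-v$ for $c\ge2$, where $v=b_1-b_1^*$. Comparing the remaining gradients shows that the nonempty finite set $\{b_c^*+b_{c'}^*:2\le c<c'\}$ is invariant under translation by $-2v$. Hence $v=0$ and $A=A^*$.

Finally, the coefficient of $e^{(b_c^*-b_{c'}^*)t}$ gives $w_c^*w_{c'}=w_cw_{c'}^*$, so $w=w^*$. ∎

**Lemma B.6.** *Suppose that (A.3) holds. For each side there is a distribution of memberships and fixed effects such that the memberships are i.i.d. uniform, the profiles are those of that side, and Assumption 1 holds with constant $r$ and $M$. For any traits and all sufficiently small $D=n\zeta_n$, the two resulting laws of $Y$ are within $CD$ in total variation.*

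**Proof.** *Construction.* Let $\lambda(t)$ be the common value in (A.3). Consider one side, and index its $m$ terms by $c\in\mathbb Z_m$. For a large odd integer $Z$, choose odd maps $\phi_c:\mathbb Z_Z\to\mathbb R^p$ and even maps $\kappa_c:\mathbb Z_Z\to(0,\infty)$ such that
$$
\frac1Z\sum_y\kappa_c(y)e^{\phi_c(y)^\top t}=m\,s_c(t).
$$
To do so, assign each pair of nonzero frequencies $\pm v$ of $s_c$ to a pair $\pm y$. Then spread the positive constant term evenly over the remaining elements, which include $y=0$.

Draw $(g_i,y_i)$ independently and uniformly from $\mathbb Z_m\times\mathbb Z_Z$. With $c=g_i+g_j$, give the pair $(i,j)$ the profile $b_c$ and the fixed effect
$$
\Theta_{0,ij}=\log\kappa_c(y_i-y_j)+\phi_c(y_i-y_j)^\top(X_i-X_j).
$$
This matrix is symmetric. It satisfies Assumption 1, with $u_i$ equal to the Kronecker product of $(1,X_i^\top)^\top$ and the indicator vector of $(g_i,y_i)$.

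Let $p_{ij}=\zeta_ne^{\Theta_{0,ij}}e_{b_c}(W_{ij})$ and $\bar p_{ij}=\zeta_n\lambda(t_{ij})$. By construction,
$$
\mathbb E[p_{ij}\mid g_i,y_i]=\mathbb E[p_{ij}\mid g_j,y_j]=\bar p_{ij}. \tag{B.1}
$$
Replacing the logistic link probabilities by $p_{ij}$ changes the law of $Y$ by $O(n^2\zeta_n^2)=O(D^2)$ in total variation.

*Second moment.* Let $\mathbb P$ be the resulting mixture. Let $\overline{\mathbb P}$ be the law of independent links with probabilities $\bar p_{ij}$, which is the same for both sides. Let $p'_{ij}$ be computed from an independent copy of the labels, and let $\xi_i$ collect both copies of the labels of agent $i$. Then
$$
1+\chi^2(\mathbb P,\overline{\mathbb P})=\mathbb E\prod_{i<j}(1+k_{ij})\le\mathbb E\exp\Big(\sum_{i<j}k_{ij}\Big),\qquad
k_{ij}=\frac{(p_{ij}-\bar p_{ij})(p'_{ij}-\bar p_{ij})}{\bar p_{ij}(1-\bar p_{ij})}.
$$
We have $|k_{ij}|\le CD/n$. By (B.1), $k_{ij}=k_{ij}(\xi_i,\xi_j)$ has mean zero given either argument.

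For a uniformly random set $I\subset[n]$, the sum over $i<j$ equals $2\,\mathbb E_I\sum_{i\in I,j\notin I}k_{ij}$. By Jensen's inequality, it suffices to treat a fixed $I$. Put
$$
V_i=\max_\xi\Big|\sum_{j\notin I}k_{ij}(\xi,\xi_j)\Big|.
$$
Condition on $(\xi_j)_{j\notin I}$ and apply Hoeffding's lemma, followed by Hölder's inequality. This gives
$$
\mathbb E\exp\Big(2\sum_{i\in I,j\notin I}k_{ij}\Big)\le\mathbb E\exp\Big(2\sum_{i\in I}V_i^2\Big)\le\max_{i\in I}\mathbb Ee^{2nV_i^2}.
$$

The label $\xi$ takes a bounded number of values, so Hoeffding's inequality gives $\Pr(V_i>x)\le C\exp(-cnx^2/D^2)$. The right side above is therefore at most $1+CD^2$ for small $D$. Each mixture is thus within $CD$ of $\overline{\mathbb P}$ in total variation, and the triangle inequality completes the proof. ∎
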